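# Cut-SSN: A Sharp Threshold for Superlinear Convergence without a Dennis–Moré Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method LeAP-SSN converges linearly in Hilbert spaces under a Polyak–Łojasiewicz (PL) condition. Its superlinear convergence theorem assumes, among other things, a Dennis–Moré condition on the iterates. We determine what can be achieved without that condition. The answer depends on the PL constant $\mu$ and on a measure of noncompactness $\chi$ of the Newton remainders. We give one parameter-free method that keeps the orders of the global rates of LeAP-SSN and converges R-superlinearly whenever $\chi\le\mu$, also to non-isolated minimisers with infinite-dimensional degeneracy. For locally convex problems with $\chi>\mu$, its error after $N$ oracle calls is asymptotically at most $\exp(-cN\sqrt{\mu/\chi})$. A lower bound for all deterministic methods shows that the threshold is exact and that this exponent has the optimal order for $\chi\ge2\mu$.

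## 1 Introduction

We study the problem

$$\min_{x\in\mathcal H}\{F(x):=f(x)+\psi(x)\}\tag{P}$$

on a real Hilbert space $\mathcal H$. Here $\psi$ is convex, and $f'$ is Lipschitz with a generalised derivative $H$.

Alphonse, Dvurechensky, Papadopoulos and Sirotenko [1] introduced the semismooth Newton (SSN) method LeAP-SSN for (P). Under a PL condition with constant $\mu$, it converges linearly to a minimiser $x^*$, with an exponent of order $\mu/(\mu+L)$, where $L$ bounds the Newton remainders [1, Theorem 4.3]. Their main superlinear result [1, Theorem 6.7] also assumes semismoothness at $x^*$, local convexity of $F$, $H\succeq0$, and the Dennis–Moré-type condition

$$\|(H(x_k^+)-H(x_k))(x_k^+-x^*)\|=o(\|x_k^+-x_k\|)\tag{DM}$$

at certain trial points $x_k^+$. Condition (DM) is a hypothesis on the run of the algorithm and does not follow from semismoothness. Our aim is to find the best possible rate when it is deleted.

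### 1.1 Contributions

The constant $L$ is the radius of a single ball containing the normalised Newton remainders. We replace it by a constant $\chi\le3L$, the radius needed to cover their degenerate parts by *finitely many* balls (Definition 2.1). For the method Cut-SSN (Algorithm 1) we prove the following.

1. The global nonasymptotic rates of [1] in the nonconvex, convex and PL settings are retained up to constants (Theorem 4.1).
2. If $\chi\le\mu$, convergence is R-superlinear without (DM) or local convexity. If $\psi\equiv0$, then $H$ may also be indefinite (Theorem 5.6(i)).
3. If $\chi>\mu$ and $F$ is locally convex, the asymptotic exponent improves to order $\sqrt{\mu/\chi}$ (Theorem 5.6(ii)).
4. For $\nu>\mu$, no deterministic method is superlinear on all problems with $\chi\le\nu$. This holds under all hypotheses of [1, Theorem 6.7] other than (DM) (Theorem 6.1).

| Problem class | $\limsup_N\,(F(x_N)-F^*)^{1/N}$ |
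|---|---|
| $\chi\le\mu$ | $0$ for Cut-SSN |
| $\chi>\mu$, $F$ locally convex | at most $\exp(-\frac1{111}\sqrt{\mu/\chi})$ for Cut-SSN |
| $\chi\le\nu$ with $\nu>\mu$, $F$ convex | at least $\big(\frac{\sqrt\nu-\sqrt\mu}{\sqrt\nu+\sqrt\mu}\big)^2$ in the worst case, for every deterministic method |

*Table 1: Rates in the number $N$ of oracle calls, under PL and semismoothness.*

Every sufficient condition on the problem that [1] gives for (DM) implies $\chi=0$. So does a nonsmooth term that acts through a compact operator (Lemma 2.2).

The new rates are asymptotic R-rates, whereas (DM) gives a Q-rate. Our method also uses projections onto explicit convex sets, which cost more than a Newton step. We make no claim about practical efficiency.

### 1.2 Related literature

**Related work on degenerate Newton methods.** Superlinear convergence for uniformly invertible $H$ is classical [6]. The closest works are [1] and its lazy variant [2]. In the semismooth case, [2] needs Dennis–Moré conditions and local strong convexity; see also [3]. Lee and Wright [4] treat degenerate solutions in Hilbert spaces when the Jacobian is uniformly continuous. The degenerate results of [5] are finite-dimensional and use smoothness on a manifold.

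**Related work on bundles and compactness.** Combining several linearisations that are all accurate at the solution is an idea from Lewis and Wylie [7] and Charisopoulos and Davis [8]. The latter bound the bundle size by the dimension. We use a covering argument instead. Compactness and essential norms are known to govern conjugate gradient and Broyden methods for smooth problems [9, 10], and this motivated the definition of $\chi$.

**Related work on acceleration and lower bounds.** For convex $f$, restarts give a square-root dependence on the full Lipschitz constant of $f'$, and unknown constants can be found by search [13, 14]. Acceleration with Hessian errors measured in operator norm is studied in [15]. Our accelerated routine is Nesterov's method in the form of [11], analysed with inexactness as in [12]. The lower bound combines the classical tridiagonal quadratic [16, 17] with a rank-one Newton derivative in the spirit of [6].

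**Summary.** We know of no earlier threshold or optimal rate for degenerate semismooth problems in general Hilbert spaces.

### 1.3 Organisation of the paper

Section 2 contains the assumptions and Section 3 the algorithm. Global rates, asymptotic rates and lower bounds are proved in Sections 4, 5 and 6.

## 2 Technical preliminaries

We identify $\mathcal H$ with its dual. Closed balls are denoted by $B_r(x)$, and $\Pi_C$ is the projection onto a closed convex set $C$. An *oracle call* at $z$ returns $f(z)$, $f'(z)$ and $H(z)$. The function $\psi$ is known. Put

$$\Delta(w):=F(w)-F^*,\qquad \ell_z(w):=f'(z)+H(z)(w-z),$$

$$\varphi_z(w):=f(z)+\langle f'(z),w-z\rangle+\tfrac12\langle H(z)(w-z),w-z\rangle+\psi(w).$$

### 2.1 Main assumptions

The first assumption collects Assumptions 1, 2 and 5 of [1] and is always in force.

**Assumption 1.** The function $\psi$ is proper, convex and lower semicontinuous, $f:\mathcal H\to\mathbb R$ is $C^1$, and $F$ attains its minimum $F^*$. The operators $H(z)$ are bounded and self-adjoint, and for some $L>0$,

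$$\|f'(w)-\ell_z(w)\|\le L\|w-z\|\qquad\text{for all }w,z.\tag{1}$$

For $\lambda\ge L$ and $z\in\operatorname{dom}\psi$, one can compute a stationary point of $\varphi_z+\frac\lambda2\|\cdot-z\|^2$ with value at most $F(z)$.

**Assumption 2 (PL).** For some $\mu>0$, $\operatorname{dist}(0,\partial F(w))^2\ge2\mu\Delta(w)$ on $\operatorname{dom}\psi$, where $\partial F=f'+\partial\psi$.

**Assumption 3.** At the limit $x^*$ of the iterates, $f'$ is semismooth: $\|f'(x^*)-\ell_z(x^*)\|=o(\|z-x^*\|)$ as $z\to x^*$. Moreover, either $\psi\equiv0$ or $H\succeq0$ near $x^*$.

By (1), $\|\ell_x(td)-\ell_z(td)\|\le L\|td-x\|+L\|td-z\|$. Dividing by $t\to\infty$ gives $\|H(x)-H(z)\|\le2L$. Consequently,

$$f'-\ell_x\ \text{ is $3L$-Lipschitz for every }x.\tag{2}$$

The number $M:=\|H(0)\|+3L$ bounds both $\|H(x)\|$ and the Lipschitz constant of $f'$.

### 2.2 The essential remainder constant

Let $P_\sigma(x)$ be the spectral projection of $H(x)$ for the interval $[-\sigma,\sigma]$, and let

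$$E(x;r,\delta):=\left\{\frac{f'(y)-f'(z)-H(x)(y-z)}{\|y-z\|}:\ y,z\in B_r(x^*),\ \|y-z\|\ge\delta r\right\}.$$

**Definition 2.1.** The constant $\chi$ is the infimum of all $\varrho>0$ for which there are $\sigma>0$ and $n_0\in\mathbb N$ with the following property. For each $\delta>0$, all sufficiently small $r$, and all $x\in B_r(x^*)$, the set $P_\sigma(x)E(x;r,\delta)$ can be covered by $n_0$ balls of radius $\varrho$.

**Lemma 2.2.** *We have $\chi\le3L$. Under Assumption 3, $\chi=0$ in each of these cases.*

1. *For some $\sigma>0$, the rank of $P_\sigma(x)$ is bounded near $x^*$. This includes $\dim\mathcal H<\infty$ and uniformly invertible $H$.*
2. *$H$ is continuous at $x^*$.*
3. *$f=f_1+f_2\circ\mathcal K$ and $H(x)=f_1''(x)+\mathcal K^*Q(x)\mathcal K$, where $f_1\in C^2$, $\mathcal K$ is a compact linear map into a Hilbert space, $f_2'$ is Lipschitz, and $Q$ is uniformly bounded.*

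*Proof.* By (2), $E\subset B_{3L}(0)$. This gives the bound, and also case 1, because balls of fixed radius and bounded dimension have bounded covering numbers. In case 2, $f'(y)-f'(x^*)-H(x)(y-x^*)=o(r)$ uniformly for $x,y\in B_r(x^*)$, so $E$ shrinks to $0$ for fixed $\delta$. In case 3, $E$ lies within distance $o(1)$ of the image of a fixed ball under $\mathcal K^*$, which is totally bounded. ∎

### 2.3 Proximal gradient step

For $\beta\ge5M$, let $Gu:=\operatorname{prox}_{\psi/\beta}(u-f'(u)/\beta)$ and

$$F'(Gu):=f'(Gu)-f'(u)-\beta(Gu-u)\in\partial F(Gu).$$

The algorithm uses the same definitions for any $\beta>0$. For $\beta\ge5M$ and $u\in\operatorname{dom}\psi$, the descent lemma gives the standard estimates

$$F(u)-F(Gu)\ge(\beta-\tfrac M2)\|Gu-u\|^2,\qquad\|F'(Gu)\|\le(\beta+M)\|Gu-u\|,\tag{3}$$

$$\|F'(Gu)\|^2\le2\beta\Delta(u),\qquad F(Gu)\le F(w)+\beta\|w-u\|^2\quad\text{for all }w.\tag{4}$$

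Given $\mu'\in(0,\mu)$, put $\rho(u):=\sqrt{2\Delta(u)/\mu'}$. Call $\beta\ge5M$ *$\mu'$-good* if

$$\frac{2(\beta+M)}{\sqrt{\mu\mu'}}+1\le\frac{2\beta-M}{\mu'}.$$

All sufficiently large $\beta$ are $\mu'$-good. We need the usual finite-length estimate [18] with a sharp constant.

**Lemma 2.3.** *Let Assumption 2 hold and let $\beta$ be $\mu'$-good. There is $\theta\in(0,1)$ such that, for every $u\in\operatorname{dom}\psi$, the points $G^tu$ stay in $B_{\rho(u)}(u)$ and converge to a minimiser $s(u)$, with*

$$\|G^tu-s(u)\|\le\rho(G^tu)\le\theta^t\rho(u).$$

*Proof.* Let $a=\|Gu-u\|$ and $c=(\beta+M)/\sqrt{\mu\mu'}$. By PL and (3), $\rho(Gu)\le ca$ and

$$\rho(u)^2-\rho(Gu)^2\ge(2c+1)a^2\ge2a\rho(Gu)+a^2.$$

Hence $\rho(u)\ge\rho(Gu)+a\ge(1+1/c)\rho(Gu)$. Take $\theta=c/(1+c)$ and telescope. The limit is a minimiser by lower semicontinuity. ∎

## 3 The proposed algorithm

The algorithm runs in epochs $n=1,2,\dots$, each consisting of $n^4$ cycles. A cycle performs LeAP-SSN iterations and then attempts a fast step.

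### 3.1 Newton steps and cuts

A *LeAP iteration* at $x$ tries $\lambda=\Lambda,2\Lambda,\dots$ until it obtains a stationary point $x_+$ as in Assumption 1 such that

$$\langle F'(x_+),x-x_+\rangle\ge\frac{\|F'(x_+)\|^2}{2\lambda},\qquad F(x)-F(x_+)\ge\frac\lambda4\|x_+-x\|^2.\tag{5}$$

Here $F'(x_+):=f'(x_+)-\ell_x(x_+)-\lambda(x_+-x)\in\partial F(x_+)$. It then sets $x\leftarrow x_+$ and $\Lambda\leftarrow\max\{\lambda/2,\Lambda_0/n\}$. Each trial counts as one call. By [1, Lemma 3.1], every $\lambda\ge2L$ is accepted. Therefore $\lambda\le\bar\lambda:=\max\{4L,\Lambda_0\}$, and (5) gives

$$F(x)-F(x_+)\ge\|F'(x_+)\|^2/(16\bar\lambda).\tag{6}$$

For the fast step, fix $x$, $R>0$ and $\eta\in(0,1)$. Write $F=\varphi+h$, where $\varphi:=\varphi_x$, $h(x)=0$ and $h'=f'-\ell_x$. The *Newton set* is

$$C_0:=\begin{cases}\{w\in B_R(x):\varphi(w)\le\min_{B_R(x)}\varphi+\eta^2R^2\}&\text{if }H(x)\succeq0,\\ \{w\in B_R(x):\|\ell_x(w)\|\le\eta R\}&\text{if }H(x)\not\succeq0\text{ and }\psi\equiv0,\\ \emptyset&\text{otherwise.}\end{cases}$$

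To *cut at* $u\in B_R(x)$ means to intersect the current set $C$ with

$$C(u):=\{w:\|\ell_u(w)-\ell_x(w)\|\le\eta R\}.$$

All these sets are closed and convex. A cut imposes as a constraint the agreement between two linearisations that (DM) assumes.

**Lemma 3.1.** *Let $w,w'\in C_0$ and $c_0:=\max\{2,\sqrt{8M}\}$. Then*

$$|\varphi(w)-\varphi(w')|\le2\eta R^2,\qquad\|H(x)(w-w')\|\le c_0\eta R.\tag{7}$$

*If also $w,w'\in C(u)$ with $u\in B_R(x)$, then*

$$|\langle h'(u),w-w'\rangle|\le6\eta R^2.\tag{8}$$

*Proof.* In the second case of the definition, (7) follows from $\varphi'=\ell_x$. In the first case the bound on $\varphi$ is immediate. Evaluating $\varphi$ at the midpoint gives $\langle H(x)(w-w'),w-w'\rangle\le8\eta^2R^2$, and $H(x)^2\preceq MH(x)$ completes (7).

For (8), put $Q=H(u)-H(x)$. Then $\ell_u(w)-\ell_x(w)=h'(u)+Q(w-u)$ and $\|Q(w-w')\|\le2\eta R$. By symmetry,

$$\langle h'(u),w-w'\rangle=\langle\ell_u(w)-\ell_x(w),w-w'\rangle-\langle w-u,Q(w-w')\rangle.$$

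The two terms are at most $2\eta R^2$ and $4\eta R^2$ in modulus. ∎

### 3.2 Plans and procedures

A *plan* consists of a type (I or II), positive integers $b,T$, positive rationals $\Gamma,\beta,\nu$, and rationals $\kappa,\eta,q\in(0,1)$. It aims to reduce the residual by the factor $q$ in $b$ calls. Its *speed* is $b^{-1}\log(1/q)$. Fix any enumeration of all plans.

Both procedures start from $C=C_0$, $w=x$ and the candidate set $Y=\{x\}$. They stop when $C$ is empty or $b-1$ calls have been used.

**Procedure I.** Repeat the following round. Compute $y=\Pi_C(w)$ and $y^+=\Pi_C(y-h'(y)/\nu)$, and add $y$ to $Y$.

- *Short round* (2 calls). If $\|h'(y^+)\|\le\kappa\|h'(y)\|$, set $w=y^+$.
- *Long round* (at most $2T+2$ calls). Otherwise, cut at each point $u_i=G^Ty+\frac iT(y-G^Ty)$, $1\le i\le T$, that lies in $B_R(x)$. Set $w=y$.

**Procedure II.** Define $\tau_t>0$ by $\tau_0=1$ and $(1-\tau_{t+1})/\tau_{t+1}^2=1/\tau_t^2$, so that $\frac1{t+1}\le\tau_t\le\frac2{t+2}$. Call a quadruple $(a,a',v,v')$ in $B_R(x)$ *steep* if

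$$\|a-a'\|,\|v-v'\|\ge\eta^{1/4}R\quad\text{and}\quad\langle h'(a)-h'(a'),v-v'\rangle\ge\nu\|a-a'\|\|v-v'\|.$$

Repeat the following stage (at most $2T$ calls). Set $y_0=v_0=\Pi_C(w)$ and, for $t=0,\dots,T-1$,

$$z_t=(1-\tau_t)y_t+\tau_tv_t,\quad v_{t+1}=\Pi_C\Big(v_t-\frac{h'(z_t)}{2\nu\tau_t}\Big),\quad y_{t+1}=(1-\tau_t)y_t+\tau_tv_{t+1}.$$

If $(y_{t+1},z_t,y_{t+1},z_t)$ is steep, cut at both points and abandon the stage. If the stage is completed, set $w=y_T$ and add it to $Y$.

### 3.3 The method

**Algorithm 1 (Cut-SSN).** Choose $x_0\in\operatorname{dom}\psi$ and $\Lambda_0>0$. Set $x=x_0$, $\Lambda=\Lambda_0$ and $\varepsilon=\infty$. At the start of epoch $n$, list those of the first $n$ plans with $b,\Gamma\le n$. Then perform the following cycle $n^4$ times.

1. Select a fastest listed plan. Perform $b$ LeAP iterations, setting $\varepsilon\leftarrow\min\{\varepsilon,\|F'(x)\|\}$ after each. If the list is empty, perform one such iteration and end the cycle.
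2. Run the plan's procedure with $R=\Gamma\varepsilon$. Let $Z$ consist of $x$ and all cut points. Call $w$ *admissible* if $F(w)\le F(x)$ and $\|w-x\|\le2R$.
3. (*Success.*) Let $\hat y$ minimise $F$ on $Y$. If $G\hat y$ is admissible and $\|F'(G\hat y)\|\le q\varepsilon$, set $x\leftarrow G\hat y$ and $\varepsilon\leftarrow\|F'(G\hat y)\|$.
4. (*Failure.*) Otherwise, remove the plan from the list and compute $G^ny$ for all $y\in Y$. If any of these points are admissible, move $x$ to an admissible one that maximises
$$D(w):=\max_{z\in Z}\|f'(w)-\ell_z(w)\|.$$

Step 4 deliberately moves to the near-solution at which the linearisations are *worst*. This lets us transfer semismoothness from the single point $x^*$ to other nearby minimisers.

If $\varepsilon=0$, the algorithm stops at a stationary point. We assume that this never happens, and write $x_N$ for the value of $x$ after $N$ calls. Since $F(x)$ never increases, Assumption 2 implies $\Delta(x)\le\varepsilon^2/(2\mu)$ at all times.

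## 4 Global convergence rates

**Theorem 4.1 (Global rates).** *Let $K$ be the number of LeAP iterations completed within $N$ calls. Then $K\ge(N-3-\log_2(\bar\lambda/\Lambda_0))/19$, and for $K\ge1$ the following hold.*

1. *The smallest subgradient norm recorded satisfies $\varepsilon^2\le16\bar\lambda\Delta(x_0)/K$.*
2. *If $F$ is convex and $\{F\le F(x_0)\}$ has diameter $D_0$, then $\Delta(x_N)\le2^{-K/2}\Delta(x_0)+64\bar\lambda D_0^2/K$.*
3. *Under Assumption 2, $\Delta(x_N)\le(1+\mu/(8\bar\lambda))^{-K}\Delta(x_0)$, and $x_N$ converges strongly to a minimiser $x^*$. There is a constant $c_1$ such that, throughout any cycle of epoch $n$ starting at $\bar x$,*
$$\|x-x^*\|\le c_1n^2\sqrt{\Delta(\bar x)}.\tag{9}$$

*Proof.* A LeAP iteration that changes $\Lambda$ to $\Lambda'$ uses at most $2+\log_2(\Lambda'/\Lambda)$ trials. Steps 2 and 3 use at most $K$ calls in total. Epoch $j$ has at most $j$ failures, each costing at most $j^2$ calls in step 4. Allowing for the initial call and an unfinished iteration, we obtain in epoch $n$

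$$N\le3K+n^4+3+\log_2(\bar\lambda/\Lambda_0).\tag{10}$$

The term $n^4$ is absent if $K=0$. Otherwise $K\ge\max\{1,(n-1)^4\}\ge n^4/16$. This proves the bound on $K$.

Summing (6) gives claim 1. In the convex case, (6) gives $\Delta(x)-\Delta(x_+)\ge\Delta(x_+)^2/(16\bar\lambda D_0^2)$. Each LeAP iteration therefore either halves $\Delta$ or increases $1/\Delta$ by at least $1/(32\bar\lambda D_0^2)$. One alternative occurs at least $K/2$ times, which gives claim 2.

The rate in claim 3 follows from (6) and PL. A cycle of epoch $n$ has at most $n$ LeAP steps, each of length at most $2\sqrt{n\Delta(\bar x)/\Lambda_0}$ by (5). Its final move has length at most $2\Gamma\varepsilon\le8n\sqrt{\bar\lambda\Delta(\bar x)}$ by (6). The cycle thus has length $O(n^2\sqrt{\Delta(\bar x)})$. From one cycle to the next, $\Delta$ contracts by a fixed factor and $n$ grows by at most one. Summation gives convergence and (9), and the limit is a minimiser by lower semicontinuity. ∎

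## 5 Asymptotic rates under semismoothness

Assumptions 1–3 hold throughout this section. A plan is *reliable* if it fails only finitely often.

### 5.1 Technical preliminaries

The first lemma reduces our task to exhibiting fast reliable plans.

**Lemma 5.1.** *If there is a reliable plan of speed $V$, then*

$$\limsup_{N\to\infty}\big(\Delta(x_N)+\|x_N-x^*\|^2\big)^{1/N}\le e^{-2V/3}.$$

*Proof.* From some epoch on, this plan is always listed, so every selected plan has speed at least $V$. Let $W$ be the sum of $b$ over the successful cycles completed since then. At the start $\bar x$ of the current cycle, $\Delta(\bar x)\le\varepsilon^2/(2\mu)=O(e^{-2VW})$.

Up to epoch $n$, failed cycles contain at most $n^3$ LeAP iterations. Hence $K\le W+O(n^3)$, and (10) gives $N\le3W+O(n^4)$. Since $N\ge\sum_{j<n}j^4$, we have $n^4=o(N)$. Thus $W\ge N/3-o(N)$, and (9) finishes the proof. ∎

Call a candidate $y$ *interior* if $\|y-x\|+\rho(y)\le R$.

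**Lemma 5.2.** *Suppose that a plan with $\mu'$-good $\beta$ and $\Gamma\ge1/\mu'$ fails infinitely often. Then $R\to0$ along its failed cycles. In all but finitely many of them, with $x$ and $\varepsilon$ as in step 2, the following hold.*

*(a) $\rho(x)\le\varepsilon/\mu'$, so $x$ is interior, and $\|x-x^*\|\le3R$.*

*(b) $\Delta(y)\ge q^2\varepsilon^2/(2\beta)$ for every $y\in Y$.*

*(c) For every interior $y\in Y$, the minimiser $s=s(y)$ lies in $C_0$ and in all cuts of the cycle, and $\|h'(s)\|\le\eta R$.*

*Proof.* Theorem 4.1 gives $R\to0$, and $\Delta(x)\le\varepsilon^2/(2\mu)$ gives $\rho(x)\le\varepsilon/\mu'\le R$. By Lemma 2.3, $\|G\hat y-\hat y\|\le\rho(\hat y)\le\rho(x)$, so $G\hat y$ is admissible. Failure and (4) therefore imply $q^2\varepsilon^2<2\beta\Delta(\hat y)$. This is (b).

For every $y\in Y$, (4) gives $\Delta(Gy)\le\Delta(x)+\beta R^2$. Hence $\Delta(G^ny)=O(\theta^{2n}R^2)$, which is eventually below $\Delta(x)$ by (b). For interior $y$ we also have $G^ny\in B_R(x)$, so $G^ny$ is admissible.

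Step 4 thus moves to some $\hat w$ with $\Delta(\hat w)=O(\theta^{2n}R^2)$. The next cycle starts at $\hat w$, so (9) yields $\|\hat w-x^*\|=O(n^2\theta^nR)=o(R)$. This proves (a).

Now $Z\subset B_{4R}(x^*)$, and semismoothness gives $D(x^*)=o(R)$. By (2), $D$ is $3L$-Lipschitz. For interior $y$, the choice of $\hat w$ gives

$$D(s(y))\le D(G^ny)+3L\theta^nR\le D(\hat w)+o(R)\le D(x^*)+o(R)=o(R).$$

Eventually $D(s)\le\eta^2R/2$. Then $\|h'(s)\|\le\eta R$, and $\|\ell_u(s)-\ell_x(s)\|\le2D(s)\le\eta R$ for all $u\in Z$.

Finally, $s\in B_R(x)$ and $-f'(s)\in\partial\psi(s)$, so $-h'(s)\in\partial\varphi(s)$. If $H(x)\succeq0$, convexity gives $\varphi(s)\le\min_{B_R(x)}\varphi+2RD(s)$. Otherwise $\psi\equiv0$ and $\|\ell_x(s)\|\le D(s)$. In both cases $s\in C_0$. ∎

The next lemma is the only place where the definition of $\chi$ enters the rate analysis. Its bound $J$ does not depend on the accuracy $\eta$.

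**Lemma 5.3.** *Let $\nu>\chi$. There is $J=J(\nu)$ such that the following holds for every sufficiently small $\eta$, once $R$ is small enough (depending on $\eta$) and $\|x-x^*\|\le3R$. There are no $J$ steep quadruples $(a_j,a_j',v_j,v_j')$ with $v_j,v_j'\in C_0$ and*

$$|\langle h'(a_i)-h'(a_i'),v_j-v_j'\rangle|\le12\eta R^2\qquad(i<j).\tag{11}$$

*Proof.* Take $\varrho\in(\chi,\nu)$ and the corresponding $\sigma,n_0$ from Definition 2.1. Given such a sequence of any length, put

$$e_j=\frac{h'(a_j)-h'(a_j')}{\|a_j-a_j'\|},\qquad d_j=\frac{v_j-v_j'}{\|v_j-v_j'\|},\qquad p_j=P_\sigma(x)e_j.$$

Then $e_j\in E(x;4R,\eta^{1/4}/4)$, so the $p_j$ lie in $n_0$ balls of radius $\varrho$. We have $\langle e_j,d_j\rangle\ge\nu$ and $|\langle e_i,d_j\rangle|\le12\sqrt\eta$ for $i<j$. By (7), $\|d_j-P_\sigma(x)d_j\|\le c_0\eta^{3/4}/\sigma$. Since $\|e_j\|\le3L$, small $\eta$ ensures

$$\langle p_j-p_i,d_j\rangle\ge\nu':=(\nu+\varrho)/2\qquad(i<j).$$

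Suppose $k$ of the $p_j$ lie in one ball. Renumber them in order, and let $\bar p_j$ be the mean of the first $j$. Averaging over $i<j$ gives $\|p_j-\bar p_{j-1}\|\ge\nu'$. The mean minimises the sum of squared distances, so the updating formula for the variance yields

$$k\varrho^2\ge\sum_{j=1}^k\|p_j-\bar p_k\|^2=\sum_{j=2}^k\Big(1-\frac1j\Big)\|p_j-\bar p_{j-1}\|^2\ge\nu'^2(k-1-\log k).$$

As $\nu'>\varrho$, this forces $k\le k_0(\nu,\varrho)$. Take $J=n_0k_0+1$. ∎

From now on, put $\xi:=(2+6L)\eta^{1/4}R^2$. By (2), a quadruple in $B_R(x)$ that is not steep satisfies

$$\langle h'(a)-h'(a'),v-v'\rangle\le\nu\|a-a'\|\|v-v'\|+6L\eta^{1/4}R^2.\tag{12}$$

### 5.2 Superlinear convergence up to the threshold

**Proposition 5.4.** *If $\chi\le\mu$, then for every rational $\kappa\in(0,1)$ there is a reliable plan of type I with speed at least $\frac16\log(1/\kappa)$.*

*Proof.* Choose the parameters in the following order, rational where required.

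- Take a small $\gamma\le\min\{1,\mu/2\}$, depending only on $\kappa,L,\mu$.
- Take $\mu-\gamma\le\mu'<\mu<\nu\le\mu+\gamma$, a $\mu'$-good $\beta$, and $J=J(\nu)$.
- Take $T\ge1/\gamma$ with $\theta^T\sqrt{6L/\mu'}\le\gamma$.
- Take a large even $m$, and put $q=\kappa^{m/2}$ and $b=2m+3+J(2T+2)\le3m$.
- Take a large $\Gamma\ge1/\mu'$, and finally a small $\eta\le\Gamma^{-2}$.

The speed is as claimed. Suppose the plan is not reliable, and consider a failed cycle late enough for Lemmas 5.2 and 5.3 to apply.

*Step 1: all candidates are interior.* The point $s_0=s(x)$ lies in every set $C$ of the procedure. Hence

$$\|\Pi_C(w)-s_0\|\le\|w-s_0\|,\qquad\|y^+-s_0\|\le\|y-s_0\|+(L/\nu)\|y-x\|.$$

There are at most $b$ rounds. By induction, $\|s_0-x\|$ and all $\|y-x\|$ are at most $c_2\varepsilon$, with $c_2$ independent of $\Gamma$ and $\eta$. By (7) and $|h(w)|\le\frac L2\|w-x\|^2$, we get $\Delta(y)\le(2+Lc_2^2)\varepsilon^2$. A large $\Gamma$ therefore makes every candidate interior.

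For the point $y$ of a round, write $s=s(y)$ and $r=\|y-s\|$. Lemma 2.3, (2), (7) and Lemma 5.2(c) give

$$\tfrac{\mu'}2r^2\le\Delta(y)\le2\xi+\tfrac{3L}2r^2.$$

By Lemma 5.2(b), $\Delta(y)/R^2$ has a positive lower bound independent of $\eta$. We can thus choose $\eta$ so that, in every round,

$$\Delta(y)\le3Lr^2,\quad\xi\le\gamma r^2,\quad\eta R\le\gamma r,\quad4\xi\le(1-\theta^2)\Delta(y).\tag{13}$$

*Step 2: fewer than $J$ long rounds are completed.* In this step, implied constants depend only on $L$ and $\mu$. In a long round, $G^Ty\in B_R(x)$ and $\|G^Ty-s\|\le\gamma r$. So a cut is made at every $u_i$, including $u_T=y$, and each point of $[s,y]$ is within $2\gamma r$ of some $u_i$.

We claim that one of the quadruples $(u_i,s,y,s)$ or $(y,s,y,y^+)$ is steep. Suppose not, and define

$$g(t):=r^{-2}\langle h'(s+t(y-s)),y-s\rangle,\qquad0\le t\le1.$$

This function is $3L$-Lipschitz. By (12) at the nearest $u_i$ and (13), $g(t)\le\nu t+c\gamma$ with $c=O(1)$. On the other hand, (7) gives

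$$\int_0^1g(t)\,dt=\frac{h(y)-h(s)}{r^2}\ge\frac{\mu'}2-\gamma.$$

Thus $\nu t+c\gamma-g(t)$ is nonnegative, $O(1)$-Lipschitz, and has integral $O(\gamma)$. Averaging over $[1-\sqrt\gamma,1]$ shows that its value at $1$ is $O(\sqrt\gamma)$. That is,

$$\langle h'(y),y-s\rangle\ge(\nu-O(\sqrt\gamma))r^2.\tag{14}$$

Let $a=\|y-y^+\|$. By (12) and Lemma 5.2(c), $\langle h'(y),y-y^+\rangle\le\nu ra+\xi$. Since $s\in C$, the projection inequality gives

$$r^2-ra-O(\sqrt\gamma)r^2\le\nu^{-1}\langle h'(y),y^+-s\rangle\le\langle y-y^+,y^+-s\rangle=\tfrac12\big(r^2-a^2-\|y^+-s\|^2\big).$$

Therefore $\|y^+-s\|^2\le O(\sqrt\gamma)r^2-(r-a)^2$, and so $\|h'(y^+)\|=O(\gamma^{1/4})r$. For small $\gamma$, (14) gives $\|h'(y)\|\ge\mu r/2$, and hence $\|h'(y^+)\|\le\kappa\|h'(y)\|$. The round would then be short, which proves the claim.

Choose one steep quadruple from each completed long round. Its first entry is a cut point, its second has $\|h'(s)\|\le\eta R$, and its last two lie in $C_0$ and in all earlier cuts. By (8), these quadruples satisfy (11). Lemma 5.3 gives the assertion.

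*Step 3: $h'(y)$ controls $\Delta(y)$.* Let $a=\|Gy-y\|$ and $\delta=F(y)-F(Gy)$. By (3), $\delta\ge4Ma^2$. Since $y\in C_0$ and $Gy\in B_R(x)$, both definitions of $C_0$ give $\varphi(y)-\varphi(Gy)\le\xi+\frac M2a^2$. With (2) and $3L\le M$,

$$\delta\le\xi+\|h'(y)\|a+Ma^2\le\xi+\frac{\|h'(y)\|^2}{4M}+\frac\delta2.$$

Lemma 2.3 gives $\delta\ge(1-\theta^2)\Delta(y)$. Using (13), we conclude that

$$\Delta(y)\le\frac{\|h'(y)\|^2}{M(1-\theta^2)}.\tag{15}$$

*Step 4: contradiction.* In the first round, $\|h'(y)\|\le L\|y-x\|\le L\varepsilon/\mu'$. A short round multiplies $\|h'(y)\|$ by at most $\kappa$. After a long round, the next point $y'=\Pi_C(y)$ satisfies $\|y'-s\|\le r$. By (13) and (15),

$$\|h'(y')\|\le(\gamma+3L)\rho(y)\le c_3\|h'(y)\|,$$

where $c_3\ge1$ is independent of $m$, $\Gamma$ and $\eta$.

By Step 2 and the choice of $b$, at least $m+1$ short rounds are completed. Some candidate therefore has $\|h'(y)\|\le\kappa^mc_3^JL\varepsilon/\mu'$. By (15), $\Delta(y)\le c_4\kappa^{2m}\varepsilon^2$, with $c_4$ independent of $m$, $\Gamma$ and $\eta$. For large $m$ this contradicts Lemma 5.2(b), which says $\Delta(y)\ge\kappa^m\varepsilon^2/(2\beta)$. ∎

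### 5.3 Accelerated convergence beyond the threshold

**Proposition 5.5.** *If $\chi>\mu$ and $F$ is convex near $x^*$, there is a reliable plan of type II with speed at least $\frac1{74}\sqrt{\mu/\chi}$.*

*Proof.* Choose $\mu'<\mu$ and a rational $\nu>\chi$ with $\nu/\mu'\le\frac{81}{64}\chi/\mu$. Take a $\mu'$-good $\beta$, $\Gamma\ge7/\mu'$ and a large $m\ge J(\nu)$, and put

$$T=\lfloor8\sqrt{\nu/\mu'}\rfloor,\qquad b=4mT+1,\qquad q=(3/5)^m.$$

Since $b\le37m\sqrt{\chi/\mu}$ and $\log(5/3)>1/2$, the speed is as claimed. Let $\rho_i=2^{-i}\varepsilon/\mu'$. Choose $\eta$ small enough for Lemma 5.3 and for $4T^3\xi\le\nu\rho_m^2$. The latter condition does not depend on $\varepsilon$. Suppose the plan is not reliable, and consider a late failed cycle.

By (8), the quadruples from abandoned stages satisfy (11). Fewer than $m$ stages are therefore abandoned, and at least $m$ are completed.

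We first show that $h$ is almost convex on $C_0$. For $z,w\in C_0$ and $t\in(0,1)$, (2), the convexity of $F$ on $B_R(x)$, and (7) give

$$t\langle h'(z),w-z\rangle-6Lt^2R^2\le h(z+t(w-z))-h(z)\le t(h(w)-h(z))+2\eta R^2.$$

With $t=\sqrt\eta$ this becomes

$$h(w)\ge h(z)+\langle h'(z),w-z\rangle-\xi.\tag{16}$$

In a completed stage, (16) at the point $y_{t+1}$ and (12) give

$$h(y_{t+1})\le h(z_t)+\langle h'(z_t),y_{t+1}-z_t\rangle+\nu\tau_t^2\|v_{t+1}-v_t\|^2+2\xi.$$

Let $s\in C$ be a minimiser of $F$. The definition of $v_{t+1}$ implies

$$\langle h'(z_t),v_{t+1}-s\rangle+\nu\tau_t\|v_{t+1}-v_t\|^2\le\nu\tau_t\big(\|v_t-s\|^2-\|v_{t+1}-s\|^2\big).$$

Combining these inequalities with (16) for $w=y_t$ and $w=s$, we obtain

$$h(y_{t+1})-h(s)\le(1-\tau_t)(h(y_t)-h(s))+\nu\tau_t^2\big(\|v_t-s\|^2-\|v_{t+1}-s\|^2\big)+3\xi.$$

Divide by $\tau_t^2$, telescope, and use (7). For $1\le t\le T$ this gives

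$$\tau_{t-1}^{-2}\Delta(y_t)+\nu\|v_t-s\|^2\le\nu\|v_0-s\|^2+4T^3\xi.\tag{17}$$

Let $w_0=x$, and let $w_i$ be the output of the $i$th completed stage. We show by induction that, for $i\le m$,

$$\rho(w_i)\le\rho_i,\qquad\|w_i-x\|\le6(\rho_0-\rho_i).$$

This holds for $i=0$. If it holds for some $i<m$, then $w_i$ is interior because $R\ge7\rho_0$. By Lemma 5.2(c), we may take $s=s(w_i)$ in (17), and $\|v_0-s\|\le\rho_i$. Hence

$$\Delta(w_{i+1})\le\frac{8\nu\rho_i^2}{(T+1)^2}\le\frac{\mu'\rho_{i+1}^2}2,\qquad\|v_t-s\|\le\sqrt2\rho_i.$$

Since $w_{i+1}$ is a convex combination of the $v_t$, we have $\|w_{i+1}-w_i\|\le3\rho_i$. This completes the induction.

Thus $\Delta(w_m)\le4^{-m}\varepsilon^2/(2\mu')$. Lemma 5.2(b) gives $\Delta(w_m)\ge(9/25)^m\varepsilon^2/(2\beta)$, a contradiction for large $m$. ∎

We can now state the main result.

**Theorem 5.6 (Convergence without a Dennis–Moré condition).** *Let Assumptions 1 and 2 hold, and run Algorithm 1 from any $x_0\in\operatorname{dom}\psi$. Then $x_N$ converges to a global minimiser $x^*$. Suppose Assumption 3 holds there, and put*

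$$\mathcal R:=\limsup_{N\to\infty}\big(F(x_N)-F^*+\|x_N-x^*\|^2\big)^{1/N}.$$

*(i) If $\chi\le\mu$, then $\mathcal R=0$. In particular, this holds in all cases of Lemma 2.2.*

*(ii) If $\chi>\mu$ and $F$ is convex near $x^*$, then $\mathcal R\le\exp\big(-\frac1{111}\sqrt{\mu/\chi}\big)$.*

*Proof.* Convergence is part of Theorem 4.1. For (i), combine Lemma 5.1 with Proposition 5.4 and let $\kappa\to0$. For (ii), combine it with Proposition 5.5. ∎

## 6 Lower bounds

A *deterministic method* chooses query points $z_1,z_2,\dots$ and an output $x_N$ after $N$ calls as arbitrary functions of the answers received so far.

**Theorem 6.1 (Sharpness).** *Let $\dim\mathcal H=\infty$, $0<\mu<\nu$, and $\omega=\frac{\sqrt\nu-\sqrt\mu}{\sqrt\nu+\sqrt\mu}$. For every deterministic method there is a problem with $\psi\equiv0$, convex $f$, $H\succeq0$ and a unique minimiser $x^*$, satisfying Assumptions 1–3 with $L=\nu$ and $\chi\le\nu$, such that*

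$$\Delta(x_N)\ge\tfrac\mu2\,\omega^{2N+2}\qquad\text{for all }N.$$

*Proof.* For an orthonormal sequence $(e_i)_{i\ge1}$, put $e_0=0$, $d=(\nu-\mu)/4$ and

$$Ae_i=\tfrac{\nu+\mu}2e_i-d(e_{i-1}+e_{i+1}).$$

Let $A=\mu I$ on the orthogonal complement of the $e_i$. Then $\mu I\preceq A\preceq\nu I$. Since $d(\omega+\omega^{-1})=(\nu+\mu)/2$, the point $x^*=\sum_i\omega^ie_i$ satisfies $Ax^*=de_1$. Define

$$f(z)=\tfrac12\langle A(z-x^*),z-x^*\rangle,\qquad H(z)=\frac{f'(z)\otimes f'(z)}{2f(z)},\qquad H(x^*)=0.$$

Then $H(z)(z-x^*)=f'(z)$, which gives semismoothness. Cauchy–Schwarz gives $0\preceq H(z)\preceq A$. Hence $\|A-H(z)\|\le\nu$, which gives (1) and $\chi\le\nu$. The subproblems are convex, and PL follows from strong convexity.

After the method has chosen $z_k$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$, to $z_1,\dots,z_k$, and to $x_0,\dots,x_{k-1}$. Then $z_k\perp e_i$ for all $i\ge k$, so $Az_k$ is determined by $e_1,\dots,e_k$. The same holds for

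$$f'(z_k)=Az_k-de_1,\qquad f(z_k)=\tfrac12\langle Az_k,z_k\rangle-d\langle e_1,z_k\rangle+\tfrac12d\omega,$$

and thus for $H(z_k)$. The construction is therefore consistent. Finally, $x_N\perp e_{N+1}$ gives $\|x_N-x^*\|\ge\omega^{N+1}$. ∎

For $\nu\ge2\mu$, we have $\omega^2=\exp(-4\operatorname{artanh}\sqrt{\mu/\nu})\ge\exp(-5\sqrt{\mu/\nu})$. This matches Theorem 5.6(ii) up to the constant in the exponent. For methods whose queries converge, the obstruction persists with true Hessians.

**Proposition 6.2.** *Let $\mu<\mu_1<\nu_1<\nu$. Suppose that $z_k\to x^*$ on the problem constructed for $(\mu_1,\nu_1)$. Then Theorem 6.1, with $\omega$ computed from $(\mu_1,\nu_1)$, also holds for a function $\tilde f$ that is $C^2$ away from $x^*$, with $H=\tilde f''$ there.*

*Proof.* No query equals $x^*$, and the queries accumulate only there. For each distinct query $z$, take $\epsilon_z\in(0,\epsilon_0]$ with $\epsilon_z\to0$ as $z\to x^*$. Choose disjoint balls $B_{r_z}(z)$ with $r_z\le\epsilon_z\|z-x^*\|$. Set $\tilde f=f+\sum_zp_z$, where

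$$p_z(u)=\tfrac12\zeta(\|u-z\|)\langle(H(z)-A)(u-z),u-z\rangle,\qquad\zeta(t)=\big(1-(t/r_z)^{\epsilon_z}\big)_+^3.$$

We have $|t\zeta'|\le3\epsilon_z(1-\zeta)$ and $|t^2\zeta''|\le6\epsilon_z(1-\zeta)$. So $p_z\in C^2$, and on its ball

$$\|\tilde f''-\zeta H(z)-(1-\zeta)A\|\le9\nu_1\epsilon_z(1-\zeta).$$

The oracle answers at $z$ are unchanged, so the method produces the same outputs. For small $\epsilon_0$ we get $0\preceq\tilde f''\preceq\nu I$.

On the same ball, $|p_z(u)|=O(\epsilon_z)\|u-x^*\|^2$ and $\|p_z'(u)\|=O(\epsilon_z)\|u-x^*\|$. Hence $\tilde f$ is $C^1$ at $x^*$, and the Hessian bounds give convexity, (1) and $\chi\le\nu$. Both $f$ and $\|f'\|$ change by a factor $1+O(\epsilon_0)$. For small $\epsilon_0$, this gives PL with constant $\mu$ and $\tilde f(u)\ge\frac\mu2\|u-x^*\|^2$.

Finally, $(H(z)-A)(z-x^*)=0$ implies $\|p_z''(u)(u-x^*)\|=O(\epsilon_z)\|u-x^*\|$. Since $\epsilon_z\to0$, semismoothness at $x^*$ follows. ∎

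## Conclusion

Under the hypotheses of [1, Theorem 6.7] with the Dennis–Moré condition deleted, a deterministic method can be superlinear on all problems with $\chi\le\nu$ in an infinite-dimensional Hilbert space exactly when $\nu\le\mu$. For $\nu\ge2\mu$, the optimal linear exponent has order $\sqrt{\mu/\nu}$. A single parameter-free method attains both rates. It remains open to find the exact exponent, especially as $\nu\downarrow\mu$, to remove local convexity beyond the threshold, and to obtain the same rates with cheaper subproblems.
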